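# Universal Testable Learning of Polynomial Threshold Functions via Certified Gradient Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a universal tester-learner for polynomial threshold functions (PTFs) of any constant degree. Given samples from an arbitrary labeled distribution on $\mathbb R^d$, it either rejects or returns a hypothesis of error $\mathrm{opt}+\varepsilon$. It accepts every marginal $e^{-V}$ that satisfies a Poincaré inequality and has $\nabla^2V$ bounded above, without being told which one it faces. For fixed $\varepsilon$ it runs in polynomial time. For well-conditioned strongly log-concave marginals, and for Lipschitz images of Gaussians with added noise, the time is $d^{\mathrm{poly}(1/\varepsilon)}$.

Earlier universal tester-learners handled halfspaces, and the earlier tester-learner for PTFs was tailored to the standard Gaussian. Our tester uses no reference distribution. It certifies two inequalities between low-degree polynomials and their gradients, and we prove that these two inequalities force every PTF to have a polynomial approximation of dimension-free degree.

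It also follows that moment matching fools PTFs under all of these distributions. In the smoothed agnostic model, we obtain a tester-learner for PTFs that accepts every isotropic log-concave marginal.

## 1 Introduction

Agnostic learning algorithms make no assumption on the labels, and pay for this with a strong assumption on the inputs. A user who runs such an algorithm and sees a large error cannot tell whether the labels are noisy or the assumption has failed. Testable learning, introduced by Rubinfeld and Vasilyan [RV23], removes this ambiguity. The learner may reject its data, but when it accepts, its hypothesis must be nearly optimal. It must accept when the inputs come from a prescribed distribution.

Consider halfspaces first. They are agnostically learnable under every log-concave distribution [KKMS08], as are functions of a few halfspaces [KKM13]; see [DKM26] for recent progress. They are testably learnable to error $\mathrm{opt}+\varepsilon$ with respect to a fixed strongly log-concave target [RV23, GKK23]. Those testers compare the moments of the data with the moments of the target, so they reject most other well-behaved distributions. Gollakota, Klivans, Stavropoulos and Vasilyan [GKSV23] therefore asked for *universal* tester-learners, which accept a whole nonparametric family. They gave one for origin-centered halfspaces, with error $O(\mathrm{opt})+\varepsilon$, that accepts Poincaré distributions satisfying mild density conditions.

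Much less is known for thresholds of polynomials of degree $k\ge2$. Agnostic learners with error $\mathrm{opt}+\varepsilon$ are known for the Gaussian and the hypercube [DHK+10, Kan11a]. For log-concave distributions with known moments, [DKS18] achieve error $\mathrm{opt}^{\Omega(1/k)}$. Slot, Tiegel and Wiedmer [STW24], building on Kane [Kan11b], gave a tester-learner whose target is the standard Gaussian. The results with optimal error all rest on the product structure of the distribution. This raises the question:

> *Can PTFs be learned to optimal error, with a tester, over a nonparametric family of distributions with dependent coordinates?*

There are two obstacles. First, one would like to test whether the empirical moments match those of *some* member of the family, and [GKSV23] point out that this looks difficult. Second, a PTF depends on all $d$ directions, and it cannot be treated as a function of the single variable $p(x)$. Already the cube of a Gaussian is not determined by its moments.

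We answer the question affirmatively for the following families. For $\kappa\ge1$, call a distribution *$\kappa$-smooth* if it has a density $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq\kappa I$. The function $V$ need not be convex.

- $\mathcal D_1(\kappa)$ consists of the $\kappa$-smooth distributions that are *1-Poincaré*, meaning that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for all square-integrable $C^1$ functions $f$.
- $\mathcal D_{1/2}(\kappa)\subseteq\mathcal D_1(\kappa)$ consists of the $\kappa$-smooth distributions that are images of a standard Gaussian, of any dimension, under a 1-Lipschitz map.

The subscript $\theta\in\{1/2,1\}$ records that $L^q$ norms of Lipschitz functions grow like $q^\theta$. The smaller family contains every $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$. Up to scaling, the larger one contains every smooth isotropic log-concave distribution, and every Poincaré distribution with added Gaussian noise (Section 3).

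### 1.1 Main Results and Applications

Let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^d$ of degree at most $k$. Our concept class $\mathcal C_{k,s}$ consists of the functions
$$c(x)=G(\operatorname{sign}p_1(x),\dots,\operatorname{sign}p_s(x)),\qquad p_j\in\mathcal P_k,\quad G:\{\pm1\}^s\to\{\pm1\}.$$
Both main theorems concern the following property.

**Definition 1.1.** Fix $k\ge1$, $K\ge1$ and $\theta\in\{1/2,1\}$. For $L\ge2k$, a distribution $\nu$ with finite moments of all orders is *$L$-admissible* if the following hold, with norms and expectations taken under $\nu$.

- **(A)** $\|f-\mathbb Ef\|_q\le Kq^\theta\|\nabla f\|_q$ for all $f\in\mathcal P_{2k}$ and all powers of two $q$ with $2\le q\le L$.
- **(B)** $|\mathbb E\langle\nabla g,\nabla p\rangle|\le K\|g\|_2\|\nabla p\|_2$ for all $g\in\mathcal P_L$ and $p\in\mathcal P_{2k}$.

These conditions involve only moments of degree at most $2kL$, so a finite sample can satisfy them. Our first result says that they can be certified.

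**Theorem 1.2.** *Let $K=10\sqrt{k\kappa}$. There is an algorithm that takes $n$ points in $\mathbb R^d$, runs in time $\mathrm{poly}(n)(2d)^{O(kL)}$, and accepts only if their empirical distribution is $L$-admissible. If the points are i.i.d. from a member of $\mathcal D_\theta(\kappa)$ and $n\ge(dL\kappa)^{c_0kL}$, where $c_0$ is an absolute constant, then it accepts with probability at least $0.99$.*

**Approximation from certificates.** Our second result is deterministic and assumes nothing about where $\nu$ came from. Write $\exp^{(k)}$ for the $k$-fold iterated exponential.

**Theorem 1.3.** *For all $k,s,K$ and $\varepsilon\in(0,1)$ there is an explicit integer $L$, independent of $d$, with*
$$L\le(2Ks/\varepsilon)^{(2k)^{O(k)}}\ \ \text{if }\theta=\tfrac12,\qquad L\le\exp^{(k)}\!\big((2Ks/\varepsilon)^{2^{O(k)}}\big)\ \ \text{if }\theta=1,\tag{1.1}$$
*such that the following holds. If $\nu$ is $L$-admissible, then for every $c\in\mathcal C_{k,s}$ there is $Q\in\mathcal P_L$ with $\mathbb E_\nu|c-Q|\le\varepsilon$.*

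**Applications.** Combining the two theorems gives the tester-learner. In the next two statements, $L$ satisfies (1.1) with $K=10\sqrt{k\kappa}$.

**Corollary 1.4 (Universal tester-learner).** *There is an algorithm with time and sample complexity $(dL)^{O(kL)}$ that has the following properties for every distribution of $(x,y)$ on $\mathbb R^d\times\{\pm1\}$.*

1. *With probability at least $0.99$, it either rejects or outputs $h$ with*
$$\Pr[h(x)\ne y]\le\inf_{c\in\mathcal C_{k,s}}\Pr[c(x)\ne y]+\varepsilon.$$
2. *If the law of $x$ lies in $\mathcal D_\theta(\kappa)$, it accepts with probability at least $0.99$.*

For $\theta=1/2$ and constant $k$, the time is $d^{\mathrm{poly}(\kappa s/\varepsilon)}$. Statistical query algorithms need an exponent polynomial in $1/\varepsilon$ even for Gaussian halfspaces [DKPZ21]. The tester can also be made to accept all invertible affine images of the family (Remark 6.1).

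To our knowledge, this is the first universal tester-learner for any degree $k\ge2$. Even without the tester, we know of no earlier polynomial-time algorithm reaching error $\mathrm{opt}+\varepsilon$ for these concepts under all well-conditioned strongly log-concave marginals. For the Gaussian alone, [STW24] have a better dependence on $k$, namely $2^{O(k)}$ in place of our $(2k)^{O(k)}$.

The next corollary extends the theorem that bounded independence fools Gaussian PTFs [DKN10, Kan11b] to dependent coordinates.

**Corollary 1.5 (Moment matching fools PTFs).** *Let $\mu\in\mathcal D_\theta(\kappa)$, and let $\mu'$ be any distribution with the same moments up to degree $2kL$. Then $|\mathbb E_\mu c-\mathbb E_{\mu'}c|\le2\varepsilon$ for all $c\in\mathcal C_{k,s}$.*

Smoothness can be dropped if we use the smoothed benchmark of [CKK+24], who study concepts of low intrinsic dimension. For an independent $z\sim\mathcal N(0,I)$, put
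$$\mathrm{opt}_\sigma=\inf_{c\in\mathcal C_{k,s}}\Pr[c(x+\sigma z)\ne y].$$

**Corollary 1.6 (Smoothed learning).** *For fixed $k,s,\varepsilon$ and $\sigma>0$, there is a polynomial-time tester-learner that outputs a randomized hypothesis of error at most $\mathrm{opt}_\sigma+\varepsilon$, in the sense of Corollary 1.4. It accepts every 1-Poincaré marginal and every isotropic log-concave marginal.*

### 1.2 Proof Sketch and Technical Contributions

#### 1.2.1 Sketch of Theorem 1.2

Condition (B) is an eigenvalue computation. It holds for smooth distributions by integration by parts.

Condition (A), raised to the power $q$, is a polynomial inequality in the coefficients of $f$. As an analytic statement it is classical [AS94]. We show that it has a sum-of-squares proof that survives sampling. For linear $f$, such certificates are known for Poincaré [KS17], sub-Gaussian [DHPT25] and log-concave [Sto26] distributions. For nonlinear $f$ it is important to keep the gradient on the right-hand side, since it identifies which polynomials have light tails.

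#### 1.2.2 Sketch of Theorem 1.3

We first approximate $e^{ip}$. If $|\nabla p|$ is essentially bounded, then $p$ has light tails by (A), and a univariate polynomial in $p$ suffices. We show that every $p$ of degree $t$ can be written as
$$p=p_0+h+\sum_j\pm a_j^2,$$
where $|\nabla p_0|$ is essentially bounded, $h$ and the $a_j$ have degree less than $t$, and the number of terms does not depend on $d$. A Fourier integral expresses $e^{\pm ia^2}$ through the functions $e^{i\xi a}$, so we can induct on $t$.

Decompositions into well-behaved polynomials were developed for Gaussians by Kane [Kan11b] and by De and Servedio [DS14]. The latter work removes large singular values of tensor flattenings, as we do. In Gaussian space, small flattenings make $|\nabla p|^2$ concentrate [NO08], by the product formula for Hermite polynomials. No such formula is available here. We use instead the tensors $F_t$ of Kothari and Steinhardt [KS17], whose derivatives of order below $t$ have mean zero. They are not orthogonal, but we show that their bounded covariance is enough.

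Passing from $e^{ip}$ to $\operatorname{sign}p$ requires anti-concentration. Moment-matching arguments borrow this from the target distribution, and we have no target. We therefore approximate $e^{i\xi p}$ *together with its gradient*. The approximation can then be substituted for $g$ in (B). This lets us run an integration-by-parts argument from Malliavin calculus (compare [NP13]) on a finite sample.

### 1.3 Open Problems

Corollary 1.4 does not cover every log-concave distribution. On the isotropic Euclidean ball, $|x|^2$ has variance $O(1)$ and gradient of order $\sqrt d$, so (B) fails.

**Open Question 1.7.** Do PTFs have approximations of dimension-free degree under all log-concave distributions?

We have not optimized the bounds in (1.1).

**Open Question 1.8.** Can $L$ be polynomial in $k/\varepsilon$ when $\theta=1/2$, and singly exponential when $\theta=1$?

## 2 Preliminaries

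**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. For a function $f$ with values in any of these spaces, $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. We set $\operatorname{sign}0=1$. Results quoted from elsewhere are labeled as Facts. Running times count arithmetic operations, and we follow the usual convention of ignoring numerical precision in semidefinite programming.

**Tensors.** Let $A$ be a symmetric tensor of order $t$. For $\alpha\in[d]^a$, the slice $A_\alpha$ is the tensor of order $t-a$ obtained by fixing $a$ indices. The flattening $A_{[a]}$ is the $d^a\times d^{t-a}$ matrix with rows $A_\alpha$. We call $A$ *$\eta$-flat* if $\|A_{[a]}\|_{\mathrm{op}}\le\eta$ for all $1\le a\le t-1$.

### 2.1 Basic Sum-of-Squares Inequalities

For polynomials $a,b$ in a vector of indeterminates $v$, write $a\preceq b$ if $b-a$ is a sum of squares. Deciding this is a semidefinite program. The relation is preserved by sums, by expectations, and by multiplication with sums of squares. We record four standard inequalities.

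**Lemma 2.1.**

1. *If $0\preceq a\preceq b$, then $a^2\preceq b^2$.*
2. *If $a$ is a random polynomial and $r$ is a power of two, then $(\mathbb Ea)^r\preceq\mathbb Ea^r$.*
3. *If $a,b\succeq0$, $\lambda>0$ and $r\ge1$ is an integer, then $\lambda a^{r-1}b\preceq\frac12a^r+\frac12(2\lambda)^rb^r$.*
4. *If $E$ is a tensor of even order $q$, then $\pm\langle E,v^{\otimes q}\rangle\preceq|E|\,|v|^q$.*

*Proof.* For (1), factor $b^2-a^2$. For (2), use $\mathbb Ea^2-(\mathbb Ea)^2=\mathbb E(a-\mathbb Ea)^2$ and iterate with (1). For (3), the identity
$$(r-1)a^r-ra^{r-1}b+b^r=(a-b)^2\sum_{j=0}^{r-2}(j+1)a^jb^{r-2-j}$$
gives $a^{r-1}b\preceq a^r+b^r$, and we replace $b$ by $2\lambda b$. For (4), flatten $E$ to a square matrix, whose operator norm is at most $|E|$. ∎

## 3 Smooth Poincaré Distributions

**Examples.** The next two facts are used only to identify members of our families.

**Fact 3.1** ([Caf00]). *If $\nabla^2V\succeq I$, then the distribution with density $e^{-V}$ is a 1-Lipschitz image of the standard Gaussian.*

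**Fact 3.2** (the Kannan–Lovász–Simonovits bound; see [BKL26, BK26]). *There is an absolute constant $C_0\ge1$ such that $x/C_0$ is 1-Poincaré whenever $x$ is isotropic and log-concave.*

**Adding noise.** For any random vector $x$, the density of $x+\sigma z$ is $e^{-V}$ with
$$\nabla^2V(u)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(x\mid x+\sigma z=u)\preceq\sigma^{-2}I.$$
The Poincaré inequality is preserved by products and by 1-Lipschitz maps. Hence, if $x$ is 1-Poincaré, then
$$\text{the law of }(x+\sigma z)/\sqrt{1+\sigma^2}\text{ lies in }\mathcal D_1(1+\sigma^{-2}).\tag{3.1}$$
If $x$ is a 1-Lipschitz image of a Gaussian, this law lies in $\mathcal D_{1/2}(1+\sigma^{-2})$.

**Consequences of smoothness.** Poincaré distributions have exponential tails [GM83], so all their moments are finite. Smoothness gives condition (B), along with a reverse Poincaré inequality for polynomials.

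**Lemma 3.3.** *Let $\mu\in\mathcal D_1(\kappa)$. For every $p\in\mathcal P_t$ and every polynomial $g$,*
$$|\mathbb E\langle\nabla g,\nabla p\rangle|\le\sqrt{t\kappa}\,\|g\|_2\|\nabla p\|_2\qquad\text{and}\qquad\|\nabla p\|_2\le\sqrt{t\kappa}\,\|p\|_2.$$

*Proof.* For $\psi\in C_c^\infty$, put $\mathcal L\psi=\Delta\psi-\langle\nabla V,\nabla\psi\rangle$. Integration by parts gives $\mathbb E\langle\nabla g,\nabla\psi\rangle=-\mathbb E[g\,\mathcal L\psi]$. Together with $\nabla\mathcal L\psi=\mathcal L\nabla\psi-\nabla^2V\,\nabla\psi$, it also gives Bochner's identity
$$\mathbb E(\mathcal L\psi)^2=\|\nabla^2\psi\|_2^2+\mathbb E\langle\nabla\psi,\nabla^2V\,\nabla\psi\rangle.$$
By Cauchy–Schwarz,
$$|\mathbb E\langle\nabla g,\nabla\psi\rangle|^2\le\|g\|_2^2\big(\|\nabla^2\psi\|_2^2+\kappa\|\nabla\psi\|_2^2\big).$$
Take $\psi(x)=p(x)\chi(x/R)$ for a smooth cutoff $\chi$, and let $R\to\infty$. By dominated convergence, the same inequality holds for $\psi=p$.

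Now induct on $t$, the case $t=0$ being trivial. The second claim, applied to each $\partial_ip\in\mathcal P_{t-1}$, gives $\|\nabla^2p\|_2^2\le(t-1)\kappa\|\nabla p\|_2^2$. This proves the first claim for $t$. Taking $g=p$ proves the second. ∎

For $\theta=1/2$ we also need the Gaussian covariance identity.

**Fact 3.4** (see [BGH01]). *Let $\rho$ be uniform on $[0,1]$, and given $\rho$, let $z,z'$ be $\rho$-correlated standard Gaussian vectors. For locally Lipschitz $u,w$ whose values and gradients are square-integrable, $\operatorname{Cov}(u(z),w(z))=\mathbb E\langle\nabla u(z),\nabla w(z')\rangle$.*

## 4 Certifying Gradient Inequalities

This section proves Theorem 1.2. We treat the population first and then pass to samples.

> **Algorithm 1 (Tester).** Let $\nu$ be the empirical distribution of the input. Accept if both checks succeed.
>
> 1. For each power of two $q$ with $2\le q\le L$, check that
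> $$\mathbb E_\nu(f-\mathbb E_\nu f)^q\preceq(Kq^\theta)^q\,\mathbb E_\nu|\nabla f|^q$$
> as polynomials in the coefficients of $f\in\mathcal P_{2k}$.
> 2. Check that the quadratic form $K\,\mathbb E_\nu g^2+K\,\mathbb E_\nu|\nabla p|^2-2\,\mathbb E_\nu\langle\nabla g,\nabla p\rangle$ is positive semidefinite on $\mathcal P_L\times\mathcal P_{2k}$.

The first check implies (A). The second is equivalent to (B), as one sees by rescaling $g$. Both are semidefinite programs of size $(2d)^{O(kL)}$. It remains to show that samples from $\mathcal D_\theta(\kappa)$ pass.

**Proposition 4.1.** *Let $\mu\in\mathcal D_\theta(\kappa)$, let $t\ge1$, and let $q\ge2$ be a power of two. As polynomials on the space $\{f\in\mathcal P_t:\mathbb E_\mu f=0\}$,*
$$\mathbb E_\mu f^q\preceq(2q^\theta)^q\,\mathbb E_\mu|\nabla f|^q.$$

*Proof.* Write $q=2r$.

*The case $\theta=1$.* We prove the bound with constant $q^q$ by induction. The Poincaré inequality says that $u\mapsto\mathbb E|\nabla u|^2-\operatorname{Var}u$ is a positive semidefinite quadratic form on $\mathcal P_{tr}$. It is therefore a sum of squares of linear functionals of $u$. This settles $q=2$. For $q\ge4$, substitute $u=f^r$ and apply Lemma 2.1(3):
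$$\mathbb Ef^q\preceq(\mathbb Ef^r)^2+r^2\,\mathbb E\big[f^{q-2}|\nabla f|^2\big]\preceq(\mathbb Ef^r)^2+\tfrac12\mathbb Ef^q+\tfrac12(2r^2)^r\,\mathbb E|\nabla f|^q.$$
By induction and Lemma 2.1(1,2), $(\mathbb Ef^r)^2\preceq r^{2r}\mathbb E|\nabla f|^q$. Rearranging gives the constant $(2+2^r)r^{2r}\le q^q$.

*The case $\theta=1/2$.* Let $\mu$ be the law of $\Phi(z)$, with $\Phi$ 1-Lipschitz. With $z,z'$ as in Fact 3.4, put $x=\Phi(z)$ and $x'=\Phi(z')$. Let $J,J'$ be the Jacobians of $\Phi$ at $z,z'$. They exist almost surely and have operator norm at most 1. Apply Fact 3.4 to $f^{q-1}\circ\Phi$ and $f\circ\Phi$:
$$\begin{aligned}\mathbb Ef^q&=(q-1)\,\mathbb E\big[f(x)^{q-2}\langle J^\top\nabla f(x),J'^\top\nabla f(x')\rangle\big]\\&\preceq\tfrac q2\,\mathbb E\big[f(x)^{q-2}\big(|\nabla f(x)|^2+|\nabla f(x')|^2\big)\big]\\&\preceq\tfrac12\mathbb Ef^q+\tfrac12(2q)^{q/2}\,\mathbb E|\nabla f|^q.\end{aligned}$$
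The last step is Lemma 2.1(3). Rearranging completes the proof. ∎

**Finite-sample concentration.** We first note that for scalar- or vector-valued $f$ of degree $t\ge1$, and $q\ge 2$ a power of two,
$$\|f\|_{L^q(\mu)}\le(4q\sqrt{t\kappa})^t\,\|f\|_{L^2(\mu)}.\tag{4.1}$$
This follows by induction on $t$. For scalar $f$, combine $\|f\|_q\le\|f\|_2+2q\|\nabla f\|_q$ with Lemma 3.3. For vector-valued $f$, use $\|f\|_q^2\le\sum_i\|f_i\|_q^2$.

Let $\phi=(\phi_a)$ be a basis of $\{f\in\mathcal P_{2k}:\mathbb E_\mu f=0\}$ that is orthonormal for the form $\mathbb E_\mu\langle\nabla f,\nabla g\rangle$. By the Poincaré inequality, $\|\phi_a\|_2\le1$. Let $H(x)$ be the matrix with entries $\langle\nabla\phi_a(x),\nabla\phi_b(x)\rangle$. Let $\psi$ be an $L^2(\mu)$-orthonormal basis of $\mathcal P_L$. Consider the tensors
$$\phi^{\otimes q},\qquad H^{\otimes q/2},\qquad\psi\psi^\top,$$
where $q$ ranges over the powers of two in $[2,L]$. Their squared norms are at most $|\phi|^{2q}$, $|\nabla\phi|^{2q}$ and $|\psi|^4$ respectively. By (4.1), these have expectation $(dL\kappa)^{O(kL)}$. Markov's inequality now shows that, for $n$ as in Theorem 1.2, with probability $0.99$ each tensor has empirical mean within Frobenius distance $\zeta=1/(2\sqrt{L\kappa})\le1/2$ of its true mean. Assume this event.

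*First check.* Neither side changes when a constant is added to $f$, so we may write $f=\langle v,\phi\rangle$. By Lemma 2.1(2),
$$|v|^q=(\mathbb E_\mu|\nabla f|^2)^{q/2}\preceq\mathbb E_\mu|\nabla f|^q.$$
By Lemma 2.1(4), $\mathbb E_\mu|\nabla f|^q\preceq\mathbb E_\nu|\nabla f|^q+\frac12|v|^q$. Hence $\mathbb E_\mu|\nabla f|^q\preceq2\,\mathbb E_\nu|\nabla f|^q$. Using Lemma 2.1(2,4) and Proposition 4.1,
$$\mathbb E_\nu(f-\mathbb E_\nu f)^q\preceq2^q\,\mathbb E_\nu f^q\preceq2^q\big(\mathbb E_\mu f^q+|v|^q\big)\preceq4(4q^\theta)^q\,\mathbb E_\nu|\nabla f|^q.$$
Since $K\ge8$, the check succeeds.

*Second check.* For $u,w\in\mathcal P_L$ we have $|\mathbb E_\nu uw-\mathbb E_\mu uw|\le\zeta\|u\|_{L^2(\mu)}\|w\|_{L^2(\mu)}$. In particular $\mathbb E_\mu u^2\le2\,\mathbb E_\nu u^2$. By both parts of Lemma 3.3,
$$|\mathbb E_\nu\langle\nabla g,\nabla p\rangle|\le\big(\sqrt{2k\kappa}+\zeta\sqrt{L\kappa}\big)\|g\|_{L^2(\mu)}\|\nabla p\|_{L^2(\mu)}\le4\sqrt{k\kappa}\,\|g\|_{L^2(\nu)}\|\nabla p\|_{L^2(\nu)}.$$
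This proves Theorem 1.2. ∎

## 5 Polynomial Approximation

This section proves Theorem 1.3. Throughout, $\nu$ is $L$-admissible and all norms are taken under $\nu$. The letter $C$ denotes constants between $1$ and $(2kK)^{O(k)}$, which may change from line to line.

For a complex-valued $C^1$ function $f$, put $N(f)=|f|+|\nabla f|$. Pointwise, $N(fg)\le N(f)N(g)$. Define the seminorm
$$\operatorname{dist}_{r,D}(f)=\min\big\{\|N(f-Q)\|_r:\ Q\text{ a complex polynomial of degree at most }D\big\}.$$
In this section, $\mathrm{poly}(T)$ denotes a quantity bounded by $T^{(2k)^{O(1)}}$. Most of the work goes into the following statement.

**Proposition 5.1.** *For $0\le t\le k$ and $T\ge2kK$, there is an integer $L_t(T)\ge2k$ with the following property. If $L\ge L_t(T)$, then every $p\in\mathcal P_t$ with $\|p\|_2\le T$ satisfies*
$$\operatorname{dist}_{T,L_t(T)}(e^{ip})\le1/T.$$
*Moreover, $L_k(T)\le T^{(2k)^{O(k)}}$ if $\theta=1/2$, and $L_k(T)\le\exp^{(k)}(\mathrm{poly}(T))$ if $\theta=1$.*

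We begin with three consequences of admissibility.

**Lemma 5.2.** *For $f\in\mathcal P_{2k}$ and $1\le r\le L/2$:*

1. $\|\nabla f\|_2\le K\|f\|_2$.
2. $\|N(f)\|_r\le Cr^{2k}\|f\|_2$.
3. $\|f-\mathbb Ef\|_2\le C\sum_{j=1}^{2k}|\mathbb E\nabla^jf|$.

*Proof.* For (1), take $g=p=f$ in (B).

For (2), let $q\in[\max(r,2),2r]$ be a power of two. By (A), $\|f\|_q\le\|f\|_2+Kq\|\nabla f\|_q$. The induction used for (4.1) gives $\|f\|_q\le(2K^2q)^t\|f\|_2$ for scalar- or vector-valued $f$ of degree $t\le2k$. Apply this to $f$ and $\nabla f$, and use (1).

For (3), condition (A) with $q=2$ gives $\|f-\mathbb Ef\|_2\le2K\|\nabla f\|_2$. Applied entrywise, it gives $\|\nabla^jf\|_2\le|\mathbb E\nabla^jf|+2K\|\nabla^{j+1}f\|_2$. Iterate until the derivative vanishes. ∎

### 5.1 Flat Tensors Have Nearly Constant Gradient Norm

Let $A$ be a symmetric tensor of order $t\le k$. There is a unique $P_A\in\mathcal P_t$ whose degree-$t$ part is $\langle A,x^{\otimes t}\rangle$ and which satisfies $\mathbb E\nabla^jP_A=0$ for $0\le j<t$. Indeed, these conditions determine the lower-order coefficients one degree at a time, from the top down. By linearity, $P_A(x)=\langle A,F_t(x)\rangle$ for a symmetric tensor $F_t(x)$. By uniqueness,
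$$\partial_iP_A=t\,P_{A_i}.\tag{5.1}$$
For $t\ge1$, condition (A) gives $\|P_A\|_2^2\le(2Kt)^2\sum_i\|P_{A_i}\|_2^2$. By induction,
$$\|P_A\|_2\le(2K)^t\,t!\,|A|.\tag{5.2}$$

The tensors $F_t$ and the covariance bound (5.2) appear in [KS17] for Poincaré distributions, where the bound is deduced from [AW15]. We have rederived it because $\nu$ satisfies the Poincaré inequality only on low-degree polynomials.

**Lemma 5.3.** *Let $A$ be an $\eta$-flat symmetric tensor of order $1\le t\le k$, and let $\Gamma=|\nabla P_A|^2$. Then*
$$\mathbb E\Gamma\le C|A|^2\qquad\text{and}\qquad\|\Gamma-\mathbb E\Gamma\|_2\le C\eta|A|.$$

*Proof.* The first bound follows from (5.1) and (5.2). For the second, by Lemma 5.2(3) it suffices to show $|\mathbb E\nabla^j\Gamma|\le C\eta|A|$ for $1\le j\le2k$.

By the Leibniz rule, $\nabla^j\Gamma$ is a sum of $2^j$ tensors. Up to a permutation of indices, each has the form
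$$\sum_{i=1}^d\nabla^a\partial_iP_A\otimes\nabla^b\partial_iP_A,\qquad a+b=j.$$
Such a term vanishes unless $a,b\le t-1$. By (5.1), its entry at $(\alpha,\beta)\in[d]^a\times[d]^b$ is $c_{ab}\sum_iP_{A_{\alpha i}}P_{A_{\beta i}}$, where $0<c_{ab}\le(t!)^2$. Its expectation, viewed as a matrix, is therefore
$$c_{ab}\,A_{[a]}\,(I_d\otimes\Sigma)\,A_{[b]}^\top,\qquad\Sigma=\mathbb E\big[F_{t-1-a}F_{t-1-b}^\top\big],$$
with the $F$'s regarded as vectors. By (5.2) and Cauchy–Schwarz, $\|\Sigma\|_{\mathrm{op}}\le C$.

Since $j\ge1$, one of $a,b$ lies in $[1,t-1]$. The corresponding flattening has operator norm at most $\eta$, and the other has Frobenius norm $|A|$. So the product has Frobenius norm at most $C\eta|A|$. ∎

### 5.2 Decomposing a Polynomial

**Lemma 5.4.** *Let $1\le t\le k$ and $T\ge1$, and let $p\in\mathcal P_t$ satisfy $\|p\|_2\le T$. Let $q$ be a power of two with $4\le q\le L/2$, and put $m=2q^{4k}$. Then*
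$$p=p_0+h+\sum_{j=1}^m\pm a_j^2,\qquad p_0\in\mathcal P_t,\quad h,a_j\in\mathcal P_{t-1},$$
*where $\mathbb Ep_0=0$, $\|\nabla p_0\|_q\le CT$, and $\|h\|_2,\|a_j\|_2,\|a_j^2\|_2\le CmT$.*

The point is that the bound on $\|\nabla p_0\|_q$ does not grow with $q$.

*Proof.* Let $A=\nabla^tp/t!$. By Lemma 5.2(1), $|A|\le M_0:=K^kT$. Put $\eta=M_0q^{-2k}$.

Suppose $A$ is not $\eta$-flat. Then there are tensors $B,B'$ of norm at most 1, with positive orders summing to $t$, such that $\lambda:=\langle A,B\otimes B'\rangle>\eta$. Since $A$ is symmetric, we may take $B$ and $B'$ symmetric. Subtract $\lambda\operatorname{Sym}(B\otimes B')$ from $A$. This lowers $|A|^2$ by at least $\lambda^2$. Repeating, we reach an $\eta$-flat tensor $A^\circ$ after at most $q^{4k}$ steps. Thus
$$A=A^\circ+\sum_l\lambda_l\operatorname{Sym}(B_l\otimes B_l'),\qquad|A^\circ|\le M_0,\quad0<\lambda_l\le M_0.$$

Set $p_0=P_{A^\circ}$ and $h=p-p_0-\sum_l\lambda_lP_{B_l}P_{B_l'}$. The terms of degree $t$ cancel, so $h\in\mathcal P_{t-1}$. Write each product as a difference of squares:
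$$\lambda P_BP_{B'}=a_+^2-a_-^2,\qquad a_\pm=\tfrac12\sqrt\lambda\,(P_B\pm P_{B'})\in\mathcal P_{t-1}.$$
Pad with zeros to obtain exactly $m$ squares. By (5.2) and Lemma 5.2(2), $\|a_j\|_4\le C\sqrt T$. The bound on $h$ then follows from the triangle inequality.

Finally, let $\Gamma=|\nabla p_0|^2$. Lemmas 5.2(2) and 5.3 give
$$\|\nabla p_0\|_q^2=\|\Gamma\|_{q/2}\le\mathbb E\Gamma+Cq^{2k}\|\Gamma-\mathbb E\Gamma\|_2\le CM_0^2+Cq^{2k}\eta M_0\le CT^2.\qquad∎$$

### 5.3 Proving Proposition 5.1 via Induction on the Degree

We need a univariate approximation, proved in Appendix A, and a rule for multiplying approximations.

**Lemma 5.5.** *Let $M\ge2$. There are a power of two $q\ge\max(M,4)$ and a complex univariate polynomial $U$ of degree at most $q$ with the following property. Put*
$$\Delta(y)=|U(y)-e^{iy}|+|U'(y)-ie^{iy}|.$$
*If a real random variable $Y$ satisfies $\|Y\|_j\le Mj^\theta$ for all real $j\in[1,q]$, then $\|\Delta(Y)\|_M\le1/M$. One can take $q\le64M^4$ if $\theta=1/2$, and $q\le e^{250M^2}$ if $\theta=1$.*

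**Lemma 5.6.** *Let $f_1,\dots,f_\ell$ be $C^1$ functions of modulus 1. Suppose that for each $j$,*
$$\|N(f_j)\|_{4\ell r}\le W\qquad\text{and}\qquad\operatorname{dist}_{4\ell r,D_j}(f_j)\le\delta\le\frac1{\ell W}.$$
*Then $\operatorname{dist}_{r,\sum_jD_j}\big(\prod_jf_j\big)\le2\ell^2W^2\delta$.*

*Proof.* Let $Q_j$ be the approximants. Put $e_j=\bar f_j(Q_j-f_j)$ and $f=\prod_jf_j$. Then $Q_j=f_j(1+e_j)$, so
$$N\Big(\prod_jQ_j-f\Big)\le N(f)\sum_{\emptyset\ne J\subseteq[\ell]}\ \prod_{j\in J}N(e_j).$$
We have $N(f)\le\sum_jN(f_j)$ and $\|N(e_j)\|_{2\ell r}\le W\delta$. By Hölder's inequality, the right side has $L^r$ norm at most $\ell W\big((1+W\delta)^\ell-1\big)\le2\ell^2W^2\delta$. ∎

*Proof of Proposition 5.1.* For $t=0$ the function $e^{ip}$ is constant, and we take $L_0(T)=2k$. Let $t\ge1$. We check at the end that $L$ is large enough for every lemma we apply.

**Step 1: the light-tailed factor.** With $C$ sufficiently large, put
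$$W=CT^{2k+1},\qquad\delta=\frac1{8TW^2},\qquad M=\frac W\delta.$$
Take $q$ and $U$ from Lemma 5.5, so that $q\ge M\ge16T$. Decompose $p$ by Lemma 5.4 with this $q$. The bound on $\nabla p_0$ in that lemma is independent of $q$. So, using also Lemma 5.2(2), the constant in $W$ can be fixed in advance to ensure
$$1+\|\nabla p\|_{16T}+\|\nabla p_0\|_q\le W.$$
For $1\le j\le q$, round $j$ up to a power of two and apply (A). This gives $\|p_0\|_j\le2KWj^\theta\le Mj^\theta$. Lemma 5.5 therefore applies to $Y=p_0$, and
$$\big\|N\big(U(p_0)-e^{ip_0}\big)\big\|_{8T}\le\|\Delta(p_0)\|_{16T}\,\big\|1+|\nabla p_0|\big\|_{16T}\le W/M=\delta.$$
Both $N(e^{ip_0})$ and $N(e^{i(p-p_0)})$ have $L^{8T}$ norm at most $W$. By Lemma 5.6 with $\ell=2$, we obtain $\operatorname{dist}_{T,kq+D}(e^{ip})\le8W^2\delta=1/T$, provided that
$$\operatorname{dist}_{8T,D}\big(e^{i(p-p_0)}\big)\le\delta.\tag{5.3}$$

**Step 2: splitting the remainder.** We have $e^{i(p-p_0)}=e^{ih}\prod_je^{\pm ia_j^2}$, a product of $\ell=m+1$ factors. Put $r=32\ell T$. By Lemmas 5.2(2) and 5.4,
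$$\|1+N(f)\|_{2r}\le W':=Cr^{2k}mT\qquad\text{for all }f\in\{h,a_j,a_j^2\}.$$
Define
$$\delta'=\frac{\delta}{2\ell^2W'^2},\qquad\tau=\frac{\delta'}{3W'^2},\qquad T'=\lceil\tau^{-4}\rceil,\qquad D'=L_{t-1}(T').$$
Note that $T'\ge1/\tau\ge W'\ge r^2$. By Lemma 5.6, (5.3) holds with $D=\ell D'$ as soon as every factor has $\operatorname{dist}_{r,D'}\le\delta'$. For $e^{ih}$ this is the inductive hypothesis, because $\|h\|_2\le T'$, $r\le T'$ and $1/T'\le\delta'$.

**Step 3: the squares.** Fix $a=a_j$ and put $w=\tau\mp i$, so that $e^{-wa^2}=e^{\pm ia^2}e^{-\tau a^2}$. Pointwise,
$$N\big(e^{\pm ia^2}-e^{-wa^2}\big)\le N\big(e^{\pm ia^2}\big)\,N\big(1-e^{-\tau a^2}\big)\le\tau\big(1+N(a^2)\big)^2.$$
The right side has $L^r$ norm at most $\tau W'^2=\delta'/3$. Next,
$$e^{-wa^2}=\int_{\mathbb R}e^{i\xi a}\,\omega(\xi)\,d\xi,\qquad\omega(\xi)=(4\pi w)^{-1/2}e^{-\xi^2/(4w)}.$$
Since $|\omega(\xi)|\le(4\pi)^{-1/2}e^{-\tau\xi^2/8}$, we have $\int|\omega|\le2\tau^{-1/2}$ and $\int\xi^2|\omega|\le6\tau^{-3/2}$. We split the integral at $|\xi|=\tau^{-3}$.

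- For $|\xi|>\tau^{-3}$ we have $\|N(e^{i\xi a})\|_r\le|\xi|W'$. This range contributes at most $6W'\tau^{3/2}\le\delta'/3$.
- For $|\xi|\le\tau^{-3}$ we have $\xi a\in\mathcal P_{t-1}$ and $\|\xi a\|_2\le T'$. By induction, $\operatorname{dist}_{r,D'}(e^{i\xi a})\le1/T'$. The map $\xi\mapsto e^{i\xi a}$ is continuous for $\|N(\cdot)\|_r$, so the triangle inequality applies to the integral. This range contributes at most $2\tau^{-1/2}/T'\le\delta'/3$.

Hence $\operatorname{dist}_{r,D'}(e^{\pm ia^2})\le\delta'$, which proves (5.3).

**Step 4: the parameters.** Set $L_t(T)=T'L_{t-1}(T')$. This is at least the total degree $kq+\ell D'$. It is also at least $\max(2q,4r,32T,D')$, which is all that the steps above required of $L$.

Since $q\ge T\ge2kK$, we have $M=\mathrm{poly}(T)$ and $T'=\mathrm{poly}(q)$. So $T'\le\mathrm{poly}(T)$ if $\theta=1/2$, and $T'\le\exp(\mathrm{poly}(T))$ if $\theta=1$. Iterating $k$ times gives the stated bounds on $L_k(T)$. ∎

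### 5.4 Anti-Concentration via Integration by Parts

For $0<\beta\le1$, put $\delta_t(\beta)=\big(\beta/(100K)\big)^{16^t}$.

**Proposition 5.7.** *Let $T\ge2kK$ and $L\ge L_k(T)$. Let $0\le t\le k$, and suppose $\delta_t(\beta)\ge1/T$. Then every $p\in\mathcal P_t$ with $\|p\|_2=1$ satisfies*
$$\Pr\big[|p|\le\delta_t(\beta)\big]\le\beta.$$

*Proof.* We first show that for $p\in\mathcal P_k$ with $\|p\|_2=1$, and for $\delta\ge1/T$,
$$\mathbb E\big[|\nabla p|^2\,\mathbf 1\{|p|\le\delta\}\big]\le16K^2\sqrt\delta.\tag{5.4}$$
Let $0<\xi\le T$, and let $g$ be the imaginary part of the approximant to $e^{i\xi p}$ from Proposition 5.1. Then $g\in\mathcal P_L$, $\|g\|_2\le2$ and $\|\nabla g-\xi\cos(\xi p)\nabla p\|_2\le1$. By (B),
$$\xi\,\big|\mathbb E\big[\cos(\xi p)|\nabla p|^2\big]\big|\le(2K+1)\|\nabla p\|_2\le3K^2.$$
The expectation is also at most $K^2$ in absolute value, and hence at most $2K^2\xi^{-1/2}$. Now use
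$$2\delta\int_0^{1/\delta}(1-\delta\xi)\cos(\xi y)\,d\xi=\frac{2(1-\cos(y/\delta))}{(y/\delta)^2}\ge\frac12\,\mathbf 1\{|y|\le\delta\}.$$
Setting $y=p$, multiplying by $|\nabla p|^2$ and taking expectations gives (5.4).

We now induct on $t$. For $t=0$ we have $|p|=1$ and there is nothing to prove. Let $t\ge1$ and $\delta=\delta_t(\beta)$, and suppose for contradiction that $\Pr[|p|\le\delta]>\beta$.

*The gradient is large on average.* If $|\mathbb Ep|\ge3/4$, then $\operatorname{Var}p\ge\beta/16$. Otherwise $\operatorname{Var}p\ge7/16$. In both cases (A) gives
$$\gamma:=\|\nabla p\|_2\ge\sqrt\beta/(8K).$$

*The gradient is often small.* Put $\rho^2=32K^2\sqrt\delta/\beta$. By (5.4), the probability that both $|p|\le\delta$ and $|\nabla p|>\rho$ is at most $\beta/2$. So the event $\mathcal E=\{|\nabla p|\le\rho\}$ has probability greater than $\beta/2$.

*Reducing the degree.* For $z\sim\mathcal N(0,I)$, let $h_z=\langle z,\nabla p\rangle\in\mathcal P_{t-1}$. Then $\|h_z\|_2^2$ is a positive semidefinite quadratic form in $z$, with mean $\gamma^2$ and second moment at most $3\gamma^4$. By the Paley–Zygmund inequality, $\|h_z\|_2\ge\gamma/2$ with probability at least $3/16$. By Markov's inequality, $\mathbb E_\nu[h_z^2\mid\mathcal E]\le8\rho^2$ with probability at least $7/8$. Fix a $z$ with both properties. Then $|h_z|\le4\rho$ on at least half of $\mathcal E$, so
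$$\Pr\Big[\frac{|h_z|}{\|h_z\|_2}\le\frac{8\rho}\gamma\Big]>\frac\beta4.$$
With $u=\beta/(100K)$, we have
$$\frac{8\rho}\gamma\le\frac{400K^2}\beta\,\delta^{1/4}\le u^{4\cdot16^{t-1}-2}\le u^{2\cdot16^{t-1}}\le\delta_{t-1}(\beta/4).$$
Since $\delta_{t-1}(\beta/4)\ge\delta\ge1/T$, this contradicts the inductive hypothesis. ∎

### 5.5 Proving Theorem 1.3 via Fourier Series

Put
$$\beta=\frac\varepsilon{10s},\quad\delta=\delta_k(\beta),\quad R=\frac1\beta,\quad J=\Big\lceil\frac{4R}{\delta\beta}\Big\rceil,\quad T=\max\Big(2kK,\frac{2J}\beta\Big),\quad L=sL_k(T).$$
Then $T\le(2Ks/\varepsilon)^{2^{O(k)}}$, so $L$ satisfies (1.1). Let $c=G(\operatorname{sign}p_1,\dots,\operatorname{sign}p_s)$. If $\|p_j\|_2=0$, replace $p_j$ by the constant 1. Rescale so that $\|p_j\|_2=1$ for all $j$.

Let $S$ be the $J$th Fejér mean of the $4R$-periodic function equal to $\operatorname{sign}y$ on $(-2R,2R)$. Then $|S|\le1$, and $S$ is a combination of at most $2J$ functions $e^{i\xi y}$ with $|\xi|\le J$ and coefficients of modulus at most 1. The Fejér kernel of this period has mass at most $2R/(J\delta)$ outside $[-\delta,\delta]$. Therefore
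$$|S(y)-\operatorname{sign}y|\le\frac{4R}{J\delta}\le\beta\qquad\text{for }\delta\le|y|\le R.$$
By Proposition 5.7, $\Pr[|p_j|\le\delta]\le\beta$. By Markov's inequality, $\Pr[|p_j|>R]\le\beta$. Hence
$$\mathbb E|S(p_j)-\operatorname{sign}p_j|\le5\beta.$$
Apply Proposition 5.1 to each exponential and take real parts. Since $T\ge s$, this gives $Q_j\in\mathcal P_{L_k(T)}$ with
$$\|Q_j-S(p_j)\|_s\le2J/T\le\beta.$$

Extend $G$ to a multilinear polynomial, and let $Q=G(Q_1,\dots,Q_s)\in\mathcal P_L$. On $[-1,1]^s$, all partial derivatives of $G$, of every order, are bounded by 1 in absolute value. Write $\tilde c=G(S(p_1),\dots,S(p_s))$. Then $\mathbb E|c-\tilde c|\le5s\beta$. Expanding $G$ around $(S(p_j))_j$ and using Hölder's inequality gives
$$\mathbb E|Q-\tilde c|\le(1+\beta)^s-1\le2s\beta.$$
Thus $\mathbb E|c-Q|\le7s\beta\le\varepsilon$. ∎

## 6 Learning and Moment Matching

We may enlarge $L$ so that $L\ge\max(\kappa,1/\varepsilon)$, without affecting (1.1). The learner is the $L_1$ polynomial regression of [KKMS08].

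> **Algorithm 2 (Tester-learner).**
>
> 1. Draw $n=(dL)^{O(kL)}$ labeled samples. Run Algorithm 1 on the points $x_i$, and reject if it rejects.
> 2. By linear programming, find $Q^\star\in\mathcal P_L$ minimizing $\sum_i|Q(x_i)-y_i|$.
> 3. Output $h=\operatorname{sign}(Q^\star-u)$, where $u\in[-1,1]$ minimizes the empirical error.

*Proof of Corollary 1.4.* Part 2 is Theorem 1.2. For Part 1, let $\mathrm{opt}$ be the infimum in the statement, and fix $c\in\mathcal C_{k,s}$ with error at most $\mathrm{opt}+\varepsilon/6$. Thresholds of polynomials in $\mathcal P_L$ have VC dimension at most $(d+1)^L$. So with probability $0.99$, the empirical and true errors of $c$, and of all such thresholds, differ by at most $\varepsilon/6$.

Suppose the tester accepts. Then the empirical distribution is $L$-admissible, and Theorem 1.3 gives $Q\in\mathcal P_L$ with $\widehat{\mathbb E}|c-Q|\le\varepsilon$. A uniformly random threshold $u\in[-1,1]$ misclassifies $(x_i,y_i)$ with probability at most $|Q^\star(x_i)-y_i|/2$. Hence
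$$\widehat{\operatorname{err}}(h)\le\tfrac12\widehat{\mathbb E}|Q^\star-y|\le\tfrac12\widehat{\mathbb E}|Q-y|\le\widehat{\operatorname{err}}(c)+\varepsilon/2.$$
Passing to true errors gives $\operatorname{err}(h)\le\mathrm{opt}+\varepsilon$. ∎

*Proof of Corollary 1.5.* By Richter's theorem [Ric57], the expectations of finitely many integrable functions can be matched by a finitely supported distribution. Fix $c$. We may then assume that $\mu'$ has finite support, without changing $\mathbb E_{\mu'}c$ or the moments of degree at most $2kL$.

By Lemma 3.3 and Proposition 4.1, $\mu$ is $L$-admissible. The mixture $(\mu+\mu')/2$ has the same moments up to degree $2kL$, so it is $L$-admissible too. Theorem 1.3 gives $Q\in\mathcal P_L$ with
$$\mathbb E_\mu|c-Q|+\mathbb E_{\mu'}|c-Q|\le2\varepsilon.$$
Since $\mathbb E_\mu Q=\mathbb E_{\mu'}Q$, the claim follows. ∎

*Proof of Corollary 1.6.* Run Algorithm 2 with $\theta=1$ and $\kappa=1+C_0^2/\sigma^2$ on the examples $(\tilde x,y)$, where
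$$\tilde x=(x+\sigma z)\big/\sqrt{C_0^2+\sigma^2}.$$
The class $\mathcal C_{k,s}$ is invariant under scaling, so the optimal error on these examples is $\mathrm{opt}_\sigma$. On a new point $x$, draw a fresh $z$ and predict $h(\tilde x)$. For both kinds of marginal in the statement, $x/C_0$ is 1-Poincaré, using Fact 3.2 in the log-concave case. By (3.1), the law of $\tilde x$ then lies in $\mathcal D_1(\kappa)$, so the tester accepts. ∎

**Remark 6.1 (Affine images).** Suppose $x$ is an invertible affine image of $x_0\sim\mu\in\mathcal D_\theta(\kappa)$. The Poincaré inequality and Lemma 3.3 give $\kappa^{-1}I\preceq\operatorname{Cov}(x_0)\preceq I$. By (4.1), a fresh sample of size $\mathrm{poly}(d,\kappa)$ gives, with high probability, an estimate $\widehat\Sigma$ of $\operatorname{Cov}(x)$ that is accurate within a factor of 2 in every direction. Then $(2\kappa\widehat\Sigma)^{-1/2}x$ is an affine image of $x_0$ with singular values in $[1/(2\sqrt\kappa),1]$. Its law therefore lies in $\mathcal D_\theta(4\kappa^2)$. Since $\mathcal C_{k,s}$ is affine invariant, we may apply this map before running Algorithm 2, rejecting if $\widehat\Sigma$ is singular.

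## A Proof of Lemma 5.5

**The case $\theta=1/2$.** Let $U$ be the Taylor polynomial of $e^{iy}$ of degree $D=\lceil30M^3\rceil$. Let $q$ be the least power of two that is at least $M(D+1)$, so that $q\le64M^4$. Then
$$\Delta(y)\le\frac{|y|^D}{D!}+\frac{|y|^{D+1}}{(D+1)!}.$$
For $j\in\{D,D+1\}$,
$$\frac{\big\||Y|^j\big\|_M}{j!}\le\big(M\sqrt{Mj}\big)^j\Big(\frac ej\Big)^j=\Big(\frac{e^2M^3}j\Big)^{j/2}\le2^{-j}.$$
So $\|\Delta(Y)\|_M\le2^{1-D}\le1/M$.

**The case $\theta=1$.** Here the Taylor series need not converge in $L^M$. We use the classical expansion in Meixner–Pollaczek polynomials. Put
$$b=\frac1{40M^2},\qquad D=\lceil e^{2/b}\rceil,\qquad\Lambda(w)=\log\frac{1+w}{1-w}\quad(|w|<1).$$
Let $q$ be the least power of two that is at least $D^3$, so that $q\le e^{250M^2}$. Expand
$$e^{iby\Lambda(w)}=\sum_{j\ge0}c_j(y)w^j.$$
Since $\Lambda(0)=0$, each $c_j$ is a polynomial of degree at most $j$. At $w_0=\tanh(1/(2b))$ the left side equals $e^{iy}$. Define $U(y)=\sum_{j\le D}c_j(y)w_0^j$. We prove two pointwise bounds on $\Delta$.

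On the unit disk, $|\operatorname{Im}\Lambda|<\pi/2$. On each circle $|w|=\rho<1$, the mean of $|\Lambda|^2$ is at most $4\sum_{j\ge0}(2j+1)^{-2}<9$. Cauchy's formula with $\rho\to1$ therefore gives $|c_j(y)|,|c_j'(y)|\le e^{2b|y|}$ for real $y$. Since $1-w_0\ge e^{-1/b}$,
$$\Delta(y)\le\frac{2w_0^D}{1-w_0}\,e^{2b|y|}\le2\exp\big(1/b-e^{1/b}\big)\,e^{2b|y|}\le\frac{e^{2b|y|}}{6M}.\tag{A.1}$$

For $|y|\ge2$, use instead the circle $|w|=1/|y|$, on which $|\Lambda|\le3/|y|$. This gives $|c_j(y)|,|c_j'(y)|\le e|y|^j$, and so
$$\Delta(y)\le13|y|^D.\tag{A.2}$$

Put $R=2Mq$ and $Z=2bM|Y|=|Y|/(20M)$. On the event $|Y|\le R$ we have $Z\le q/10$. A Poisson variable with mean at most $q/10$ exceeds $q$ with probability at most $1/2$, so on this event $e^Z\le2\sum_{j\le q}Z^j/j!$. The moment assumption gives $\mathbb EZ^j/j!\le(e/20)^j$ for $j\le q$. Hence $\mathbb E\big[e^Z\mathbf 1\{|Y|\le R\}\big]\le3$, and (A.1) yields
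$$\big\|\Delta(Y)\mathbf 1\{|Y|\le R\}\big\|_M\le\frac1{2M}.$$

On the complementary event, use (A.2) and $q\ge DM$:
$$\mathbb E\big[\Delta(Y)^M\mathbf 1\{|Y|>R\}\big]\le13^MR^{DM-q}\,\mathbb E|Y|^q\le13^MR^{DM}2^{-q}.$$
Since $R\le4D^4$ and $q/M\ge D^2$, the $M$th root of the right side is at most $13(4D^4)^D2^{-D^2}\le1/(2M)$. Adding the two bounds completes the proof. ∎
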